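# Removing Spurious Modes on Lie Groups via Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether left-invariant Brownian noise on a connected Lie group eventually leaves a density with a single mode. This is the strongest form of the smoothing that motivates diffusion-based transformation inversion (Kim et al., 2026). On a compact simple group, we prove that isotropic noise achieves it for generic densities if and only if the group is ${\rm SO}(n)$ or ${\rm Sp}(n)$. On ${\rm PU}(n)$ and ${\rm SO}(2n)/\{\pm I\}$, it leaves $e^{\Theta(n^2)}$ modes forever for an open set of densities. We then construct an explicit anisotropic noise that leaves exactly one mode for generic compactly supported densities. It works on every compact connected group $K$ and every motion group $K\ltimes\mathbb R^d$. The construction cannot extend to any non-amenable group, such as the homographies. There, every left-invariant Brownian noise can leave arbitrarily many modes behind arbitrarily high energy barriers.

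## 1 Introduction

A datum distorted by an unknown transformation can often be restored by searching a group for an element of low energy. Learned energies have many local minima, so the outcome depends on where the search starts. Transformation-Inverting Energy Diffusion (TIED; Kim et al., 2026) responds by diffusing the posterior over transformations. Their Fig. 2 shows a rugged landscape on ${\rm SO}(2)$ becoming smooth as noise is added. Their sampler is defined for any connected Lie group and any basis of its Lie algebra.

We ask how far this effect can be pushed: on which groups, and with which noise, does diffusion remove *all* spurious modes? When it does, gradient descent on the smoothed energy is an equivariant canonicalizer from almost every start. In Euclidean space the choice of noise covariance is irrelevant to this question. On a group, it can make the difference between one mode and exponentially many.

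Our **main contributions** are:

1. We classify the compact simple groups on which isotropic noise generically leaves one mode. On two other families, we show that the number of surviving modes can be exponential in the dimension, with an upper bound of the same order in the exponent.
2. We construct a noise that generically leaves one mode on every compact connected group and every motion group. On ${\rm SU}(n)$, it gives off-diagonal entry $(i,j)$ a variance proportional to $1/|i-j|$.
3. We prove that no left-invariant Brownian noise works on a non-amenable group. This covers all four noncompact groups in the experiments of Kim et al.

## 2 Background and Related Work

### 2.1 Canonicalization and smoothing

Optimization-based canonicalization minimizes an energy over a group (Kaba et al., 2023; Shumaylov et al., 2025). On $\mathbb R^d$, enough Gaussian smoothing leaves a compactly supported density with one critical point (Loog et al., 2001). Chavel and Karp (1990) study how the maxima of the heat flow move on Euclidean and curved spaces. Marta and Causin (2026) study speciation for diffusion models on compact manifolds.

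### 2.2 Heat flow and Morse functions

The closest work asks whether generic heat flow ends in a Morse function with the fewest possible critical points. Cadavid and Vélez (2013) raised this for homogeneous geometries and treated spheres and flat tori. Recent papers treat lens spaces and the choice of metric on the Poincaré dodecahedral space (Cadavid et al., 2026a,b). A minimal Morse function has one mode. Theorem 4.1 therefore gives a negative answer for the bi-invariant metric on every compact simple group other than ${\rm SO}(n)$ and ${\rm Sp}(n)$. We know of no earlier construction of invariant metrics that yields one mode on all compact connected groups.

### 2.3 Borrowed tools

The analysis of height functions on classical groups and flag manifolds is due to Frankel (1965) and Bott (1956). The obstruction in Theorem 4.1 adapts the second-order argument of Kuiper (1970) for tight immersions. We count modes by the random-section method (Edelman and Kostlan, 1995). Our construction rests on the eigenvalue theorem of Lichnerowicz and Matsushima. The non-amenable case uses Herz's majorization principle, as in Cowling et al. (1988).

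## 3 Modes of the Diffused Posterior

### 3.1 Preliminaries

Let $G$ be a connected Lie group with Lie algebra $\mathfrak g$ and left Haar measure $\mu$, normalized when $G$ is compact. A *noise* is a basis of $\mathfrak g$. Declaring it orthonormal gives a left-invariant metric, with Laplace–Beltrami operator $\Delta$ and heat kernel $k_t$. The noise is *isotropic* if this metric is bi-invariant.

As in Kim et al. (2026, App. B.5), a density $p$ evolves by
$$\partial_tp_t=\tfrac12\Delta p_t,\qquad p_t(g)=\int_G p(h)\,k_t(h^{-1}g)\,d\mu(h).$$
Here $t$ is the accumulated variance $\int\gamma^2$, so every scalar noise schedule is covered. On unimodular groups, $\Delta$ is the sum of squares of the basis fields. Otherwise the two differ by a drift, and our results concern $\Delta$.

### 3.2 Problem statement

A *target* is a compactly supported probability density. Open and dense sets of targets refer to the $L^1$ distance. A *mode* is a local maximum of $p_t$, that is, a local minimum of $E_t=-\log p_t$.

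**Definition.** A noise is *unimodalizing* if, for a dense set of targets, $p_t$ has exactly one mode for all sufficiently large $t$.

Exceptional targets must be allowed, since diffusion preserves any symmetry of the target.

### 3.3 Application to test-time equivariance

Let $p(g\mid\mathbf x)$ be the transformation posterior, which satisfies $p(hg\mid h\cdot\mathbf x)=p(g\mid\mathbf x)$ (Kim et al., 2026, Prop. 3.2). By left invariance, so does $p_t$.

Suppose $p_t(\cdot\mid\mathbf x)$ is Morse with one mode $g^*(\mathbf x)$. Then $g^*(h\cdot\mathbf x)=hg^*(\mathbf x)$. Gradient flow on $E_t$ finds this mode from almost every start, because sublevel sets are compact and the other stable manifolds have positive codimension.

Conversely, suppose there are two modes $g_1\ne g_2$. The flow started at the identity $e$ stays there for both inputs $g_i^{-1}\cdot\mathbf x$, so it is not equivariant.

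## 4 Unimodalizing Diffusion

### 4.1 Challenges with isotropic noise

Isotropic noise is the default on a compact group, but it rarely suffices.

**Theorem 4.1 (Isotropic classification).** *Let $G$ be compact and connected with simple Lie algebra. Isotropic noise is unimodalizing if and only if $G$ is isomorphic to ${\rm SO}(n)$ with $n=3$ or $n\ge5$, or to ${\rm Sp}(n)$ with $n\ge1$.*

The proof (§B.2) shows that the Lie algebra must contain every skew matrix in the algebra spanned by the slowest-decaying representation. A missing skew direction raises the landscape elsewhere while leaving a local maximum intact.

The failure can be very large.

**Theorem 4.2 (Exponentially many modes).** *Let $G={\rm PU}(n)$ or ${\rm SO}(2n)/\{\pm I\}$, with $n\ge3$ and isotropic noise.*

1. *For a nonempty open set of targets, $p_t$ has at least $e^{(1/4-o(1))n^2}$ modes for all large $t$.*
2. *For an open dense set of targets, $p_t$ has at most $3^{4n^2}$ modes for all large $t$.*

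The proof (§B.3) places modes along a random linear section of the group.

### 4.2 A noise that leaves one mode

The freedom to choose the basis removes this obstruction. Let $K$ be compact and connected, with a maximal torus $T$ of dimension $r$ and Weyl group $W$. Fix an invariant inner product on $\mathfrak k$, and identify $\mathfrak t$ with its dual. Write
$$\mathfrak k=\mathfrak t\oplus\bigoplus_{\alpha>0}\mathfrak m_\alpha,\qquad \rho=\tfrac12\sum_{\alpha>0}\alpha .$$
Each root plane $\mathfrak m_\alpha$ has an orthonormal basis $X_\alpha,Y_\alpha$ with
$$[H,X_\alpha]=\alpha(H)Y_\alpha,\quad [H,Y_\alpha]=-\alpha(H)X_\alpha,\quad [X_\alpha,Y_\alpha]=\alpha\qquad(H\in\mathfrak t).$$
Choose $Z_1,\dots,Z_r\in\mathfrak t$ so that $\theta\mapsto\exp\sum_j\theta_jZ_j$ is an isomorphism $(\mathbb R/2\pi\mathbb Z)^r\to T$. Let $\chi_1,\dots,\chi_r$ be the dual basis. Our noise is
$$\frac{X_\alpha}{\sqrt{\langle\rho,\alpha\rangle}},\quad\frac{Y_\alpha}{\sqrt{\langle\rho,\alpha\rangle}},\quad\sqrt c\,Z_j,\qquad\text{where } c>\max\Big\{4,\ \max_j\sum_{\alpha>0}\frac{|\langle\chi_j,\alpha\rangle|}{\langle\rho,\alpha\rangle}\Big\}.\tag{1}$$

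**Theorem 4.3 (Unimodalizing noise).** *Let $G=K\ltimes\mathbb R^d$, where $d\ge0$ and the compact connected group $K$ acts orthogonally. Use the noise (1) together with an orthonormal basis of $\mathbb R^d$. For an open dense set of targets and all sufficiently large $t$, the density $p_t$ is Morse with $2^r|W|$ critical points, exactly one of which is a mode.*

The proof is in §B.4. The root weights make $K/T$ Kähler–Einstein, so its slowest eigenfunctions generically select one coset of $T$. The strong torus noise then selects one point of that coset, with each angle determined separately.

**Practical form.** On ${\rm SU}(n)$ and ${\rm PU}(n)$, the root plane of entry $(i,j)$ receives variance $1/|i-j|$. Take the $\chi_j$ to be the first $n-1$ diagonal phases on ${\rm SU}(n)$, and the simple roots on ${\rm PU}(n)$. The sums in (1) are then at most $4\sum_{l<n}1/l$, so $c=5+4\log n$ suffices. In TIED, only the basis has to change.

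### 4.3 Groups on which no noise works

**Theorem 4.4 (Permanent barriers).** *Let $G$ be connected and non-amenable, with any noise. Fix $m\ge2$ and $B,t_0>0$. For a nonempty open set of targets and every $t\ge t_0$, the density $p_t$ has $m$ modes with the following property. Every path between two of them contains a point where $E_t$ exceeds its value at both endpoints by at least $B$.*

The proof (§B.5) shows that the peak of the heat kernel keeps a bounded width in a simple quotient of $G$, however long the diffusion runs.

**Corollary 4.5 (Reductive groups).** *A connected Lie group with reductive Lie algebra has a unimodalizing noise if and only if it admits a bi-invariant metric.*

Indeed, if all simple factors are compact, the group has such a metric and is isomorphic to $K\times\mathbb R^d$ (Milnor, 1976, Lem. 7.5). Otherwise it is non-amenable and has no such metric. So within this class, a good noise exists exactly when an isotropic one does, although the isotropic one may fail.

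## 5 Examples

| Group | Isotropic noise unimodalizing? | Some noise unimodalizing? |
|---|---|---|
| ${\rm SO}(10)$ | yes | yes |
| ${\rm SO}(10)/\{\pm I\}$, ${\rm SU}(n\ge3)$, compact exceptional groups | no | yes |
| ${\rm SE}(3)$ | none exists | yes |
| ${\rm Aff}^+(2,\mathbb R)$, ${\rm PGL}(3,\mathbb R)$ | none exists | no |
| ${\rm SL}(2,\mathbb R)\ltimes{\rm H}(1,\mathbb R)$, ${\rm SL}(2,\mathbb R)\ltimes\mathbb R^2$ | none exists | no |

Energies on ${\rm SO}(10)$ that are unchanged by $\mathbf X\mapsto-\mathbf X$ live on the quotient in the second row. The synthetic benchmark of Kim et al. belongs to this class.

## 6 Conclusion

On compact groups, diffusion can remove every spurious mode of a generic posterior, provided the noise is adapted to the root system. On non-amenable groups, no left-invariant Brownian noise can.

These results concern the landscape. Exact reverse diffusion does not require unimodality, and the surviving mode need not minimize the original energy. The required noise level depends on the target, and we do not bound the cost of estimating scores there. The classification of the remaining amenable groups is open.

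## Impact Statement

This work is mathematical and uses no data or experiments.

## References

- Azaïs, J.-M. and Wschebor, M. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
- Besse, A. *Einstein Manifolds*. Springer, 1987.
- Bott, R. An application of the Morse theory to the topology of Lie-groups. *Bull. SMF*, 1956.
- Bott, R. Homogeneous vector bundles. *Ann. Math.*, 1957.
- Cadavid, C. and Vélez, J. D. A remark on the heat equation and minimal Morse functions on tori and spheres. *Ingeniería y Ciencia*, 2013.
- Cadavid, C., Hernández, D. J. and Vélez, J. D. Eventual Morse minimality of heat flow on lens spaces. arXiv:2607.10837, 2026a.
- Cadavid, C., Vélez, J. D. and Lenis, S. Spectral selection and minimal Morse structures on the Poincaré dodecahedral space. arXiv:2604.13347, 2026b.
- Chavel, I. and Karp, L. Movement of hot spots in Riemannian manifolds. *J. Anal. Math.*, 1990.
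- Cowling, M., Haagerup, U. and Howe, R. Almost $L^2$ matrix coefficients. *J. Reine Angew. Math.*, 1988.
- Edelman, A. and Kostlan, E. How many zeros of a random polynomial are real? *Bull. AMS*, 1995.
- Frankel, T. Critical submanifolds of the classical groups and Stiefel manifolds. In *Differential and Combinatorial Topology*, 1965.
- Kaba, S.-O. et al. Equivariance with learned canonicalization functions. *ICML*, 2023.
- Kim, J., Kaba, S.-O., Park, J., Hong, S. and Ravanbakhsh, S. Inverting data transformations via diffusion sampling. arXiv:2602.08267, 2026.
- Knapp, A. *Representation Theory of Semisimple Groups*. Princeton, 1986.
- Kuiper, N. Minimal total absolute curvature for immersions. *Invent. Math.*, 1970.
- Loog, M., Duistermaat, J. J. and Florack, L. On the behavior of spatial critical points under Gaussian blurring. *Scale-Space*, 2001.
- Marta, A. and Causin, P. A theory of speciation in generative diffusion models on compact Riemannian manifolds. arXiv:2608.23798, 2026.
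- Milnor, J. On the Betti numbers of real varieties. *Proc. AMS*, 1964.
- Milnor, J. Curvatures of left invariant metrics on Lie groups. *Adv. Math.*, 1976.
- Shumaylov, Z. et al. Lie algebra canonicalization. *ICLR*, 2025.
- Zimmer, R. *Ergodic Theory and Semisimple Groups*. Birkhäuser, 1984.

## A Background

We use the following standard results.

**A1. Isotropic spectrum.** On a compact simple group, $-\Delta$ acts on the matrix coefficients of highest weight $\omega$ by a fixed positive multiple of $\langle\omega,\omega+2\rho\rangle$. This value increases strictly in the dominance order. In types $A$ and $D$, every nonzero dominant weight in the root lattice dominates the highest root.

**A2. Flag manifolds.** Suppose $K\neq T$. The invariant metric on $K/T$ equal to $\langle\rho,\alpha\rangle\langle\cdot,\cdot\rangle$ on $\mathfrak m_\alpha$ is Kähler–Einstein with positive Ricci curvature. The mean-zero Hamiltonians of the $K$-action are
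$$f_A(xT)=\langle A,{\rm Ad}_x\rho\rangle,\qquad A\in[\mathfrak k,\mathfrak k]$$
(Besse, 1987, Ch. 8).

On a compact Kähler–Einstein manifold with Einstein constant $\kappa>0$, the positive eigenvalues of $-\Delta$ are at least $2\kappa$. The $2\kappa$-eigenspace consists of the mean-zero Hamiltonians of Killing fields, and these fields form a real form of the holomorphic vector fields (Lichnerowicz–Matsushima; Besse, 1987, Ch. 11).

The holomorphic vector fields of $K/T$ are $[\mathfrak k,\mathfrak k]\otimes\mathbb C$ (Bott, 1957). Hence the first nonconstant eigenspace of $K/T$ is exactly $\{f_A\}$.

**A3. Kac–Rice formula.** Let $F$ be a smooth Gaussian map from a compact Riemannian $D$-manifold to $\mathbb R^D$, with $F(x)\sim\mathcal N(0,I)$ independent of $dF(x)$. Its zeros are almost surely nondegenerate, and their expected number is $(2\pi)^{-D/2}\int\mathbb E|\det dF|$ (Azaïs and Wschebor, 2009, Ch. 6).

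**A4. Components.** A subset of $\mathbb R^N$ defined by equations of degree at most two has at most $2\cdot3^{N-1}$ connected components (Milnor, 1964).

**A5. Non-amenable groups.** A connected non-amenable Lie group maps onto a noncompact simple Lie group $S$ with trivial center (Zimmer, 1984, Ch. 4). A maximal compact subgroup $K_S$ acts transitively on the flag manifold $\mathcal Y$ of $S$, preserving a smooth probability measure $\nu$. For the unitary representation
$$\sigma(s)F=\sqrt{d(s\nu)/d\nu}\;F\circ s^{-1}$$
on $L^2(\nu)$, the Harish-Chandra function $\Xi(s)=\langle\sigma(s)1,1\rangle$ vanishes at infinity (Knapp, 1986, Ch. VII).

## B Proofs

### B.1 Two lemmas

A *peak* of a continuous function is a nonempty compact set $Q$ on which the function is constant, and such that it is strictly smaller on the rest of some neighborhood of $Q$.

**Lemma B.1.** *Let $f$ and $w\ge0$ be continuous on a compact manifold, and let $C=\{w=0\}$.*

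1. *If $f|_C$ has $m$ disjoint peaks, so does $f-sw$ for all large $s$.*
2. *If $f$ has $m$ disjoint peaks, so does every continuous function uniformly close to $f$.*

*Proof.* Choose disjoint compact neighborhoods $N_i$ of the peaks $Q_i$ with $f<f(Q_i)$ on $(N_i\cap C)\setminus Q_i$. The open sets $\{f-sw<f(Q_i)\}$ increase with $s$ and cover the compact set $\partial N_i$. So for large $s$, the maximum of $f-sw$ on $N_i$ exceeds its maximum on $\partial N_i$. Its maximizers in $N_i$ then form a peak. For part 2, take $w=0$ and note that these strict inequalities survive small perturbations. ∎

For compact $G$, let $\mathcal E$ be the real eigenspace of the least positive eigenvalue $\lambda$ of $-\Delta$. Let $\Pi$ be the projection onto $\mathcal E$.

**Lemma B.2.**

1. *If some $f\in\mathcal E$ has $m$ disjoint peaks, a nonempty open set of targets has at least $m$ modes for all large $t$.*
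2. *Let $\mathcal F\subset\mathcal E$ be an open dense set of Morse functions. The targets with $\Pi p\in\mathcal F$ are open and dense. For each of them, $p_t$ eventually has as many modes as $\Pi p$.*

*Proof.* The spectral expansion gives $e^{\lambda t/2}(p_t-1)\to\Pi p$ in $C^2$, and $\Pi$ is continuous on $L^1$. For part 1, apply Lemma B.1 to targets near $1+\varepsilon f$. For part 2, density follows from the perturbations $(1-\varepsilon)p+\varepsilon(1+f)$ with small $f\in\mathcal E$. The critical points of a Morse function and their indices are stable in $C^2$. ∎

### B.2 Proof of Theorem 4.1

**Necessity.** Suppose isotropic noise is unimodalizing. By Lemma B.2, no element of $\mathcal E$ has two disjoint peaks. By A1, there is a nontrivial orthogonal representation $\pi$ with
$$\mathcal E=\{g\mapsto\langle A,\pi(g)\rangle\},$$
where $A$ ranges over real matrices and the inner product is Frobenius. The kernel of $\pi$ is finite, and each of its elements is a peak of ${\rm tr}\,\pi$. So $\pi$ is faithful, and we identify $G$ with its image.

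The linear span $\mathcal A$ of $G$ is an algebra closed under transposition. Suppose it contains a nonzero skew matrix $X$ orthogonal to $\mathfrak g$. Put $f_s(g)=\langle I+sX,g\rangle$. For $Y\in\mathfrak g$, the matrix $X$ is orthogonal to $Y$ and to the symmetric matrices $I$ and $Y^2$. Therefore
$$f_s(\exp Y)=f_s(e)-\tfrac12\|Y\|^2+O_s(\|Y\|^3).$$
Thus $\{e\}$ is a peak for every $s$, and its height does not depend on $s$.

The function $\langle X,g\rangle$ is not identically zero, because $X\in\mathcal A$. It is odd under inversion, so it is positive somewhere. For large $s$, the global maximizers of $f_s$ therefore form a second peak, a contradiction.

Hence $\mathfrak g$ is the entire skew part of $\mathcal A$, and $G$ is the identity component of the orthogonal elements of $\mathcal A$. As an algebra with involution, $\mathcal A$ is a direct sum of full matrix algebras over $\mathbb R$, $\mathbb C$ or $\mathbb H$ with conjugate transposition. So $G$ is a product of groups ${\rm SO}(n)$, ${\rm U}(n)$ and ${\rm Sp}(n)$. Simplicity of $\mathfrak g$ leaves the stated list.

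**Sufficiency.** For these groups, highest weights are integer vectors, and $\sum_i\omega_i(\omega_i+2\rho_i)$ has nonnegative terms. Its least nonzero value occurs only at $(1,0,\dots,0)$. So $\mathcal E$ consists of the functions ${\rm Re}\,{\rm tr}(Ag)$, with $A$ real or quaternionic.

Let $A$ have distinct nonzero singular values, which is an open dense condition. After left and right translations, $A$ is real diagonal with $a_1>\dots>a_{n-1}>|a_n|>0$. For ${\rm Sp}(n)$ we may also take $a_n>0$.

At a critical point, $Ag$ is Hermitian, so $(Ag)^2=A^2$. Thus $Ag$ commutes with $A^2$, which forces $g={\rm diag}(\epsilon_i)$ with $\epsilon_i=\pm1$. The Hessian there is
$$Y\mapsto-\sum_{i,j}a_i\epsilon_i|Y_{ij}|^2 .$$
It is nondegenerate. Negative definiteness requires $a_i\epsilon_i+a_j\epsilon_j>0$ for $i<j$, so $\epsilon_1=\dots=\epsilon_{n-1}=1$. Then $\epsilon_n=1$, by the determinant for ${\rm SO}(n)$ and by the diagonal directions for ${\rm Sp}(n)$. Lemma B.2 completes the proof. ∎

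### B.3 Proof of Theorem 4.2

Both groups have trivial center, so their highest weights lie in the root lattice. By A1, $\mathcal E$ consists of the functions $\langle A,{\rm Ad}_g\rangle$.

**A random section of ${\rm PU}(n)$.** Let $D=n^2-1$, and give ${\rm SU}(n)$ the metric $|X|^2={\rm tr}(X^*X)/n$. For $1\le i\le\lfloor D/2\rfloor$, put
$$\xi_i(U)={\rm tr}(A_i^*U)/\sqrt n,$$
where all entries of the $A_i$ have independent $\mathcal N(0,1)$ real and imaginary parts.

If $X_1,\dots,X_D$ is an orthonormal basis of $\mathfrak{su}(n)$, then $U,UX_1,\dots,UX_D$, divided by $\sqrt n$, form a complex orthonormal basis of the $n\times n$ matrices. So at each $U$, the real and imaginary parts of the $\xi_i$ and of their first derivatives are independent standard Gaussians.

If $D$ is odd, add the function $q(U)=\langle A',{\rm Ad}_U\rangle/\sqrt D$, with $A'$ an independent standard Gaussian matrix. It has constant variance one, so it is independent of its gradient at each point. Since $\|{\rm ad}X\|^2=2n\,{\rm tr}(X^*X)$, this gradient is isotropic with variance $2n^2/D\ge1$.

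We now have $D$ real equations, and their zero set is invariant under the center. For a standard Gaussian $D\times D$ matrix $M$, applying A3 to linear forms on the unit sphere gives $(2\pi)^{-D/2}\mathbb E|\det M|=2/{\rm vol}(S^D)$. So the expected number of zeros in ${\rm PU}(n)$ is at least
$$N_n=\frac{2\,{\rm vol}({\rm PU}(n))}{{\rm vol}(S^D)}.$$

In the Frobenius metric, ${\rm U}(n)$ has volume $(2\pi)^{n(n+1)/2}/\prod_{j<n}j!$, and its center has length $2\pi\sqrt n$. Rescaling to our metric gives
$$N_n=\frac{(2\pi)^{n(n+1)/2-1}\,\Gamma(n^2/2)}{(\pi n)^{n^2/2}\prod_{j<n}j!}.$$
By Stirling's formula,
$$\log\prod_{j<n}j!=\tfrac{n^2}2\log n-\tfrac34n^2+o(n^2),\qquad\log\Gamma(\tfrac{n^2}2)=\tfrac{n^2}2\big(\log\tfrac{n^2}2-1\big)+o(n^2).$$
Hence $\log N_n=n^2/4+o(n^2)$.

**From zeros to peaks.** Let $w=\sum_i|\xi_i|^2$ and $C=\{w=0\}\subset{\rm PU}(n)$. Since $\mathbb C^n\otimes\overline{\mathbb C^n}$ is the sum of the trivial and adjoint representations, $w$ is a constant plus an element of $\mathcal E$.

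At each $U$, evaluation of $(\xi_i)$ is a surjective linear function of $(A_i)$. By parametric transversality, $C$ is therefore almost surely a compact manifold of dimension $D-2\lfloor D/2\rfloor$. Fix such a realization with at least $N_n$ zeros, all nondegenerate.

If $D$ is even, each point of $C$ is a peak of $-w$. If $D$ is odd, $C$ is a union of circles on which $q$ has at least $N_n$ simple zeros. Then $q$ is positive on at least $N_n/2$ arcs between consecutive zeros, and each arc contains a peak of $q|_C$. Lemma B.1 transfers these peaks to $q-sw$.

In both cases, some $f\in\mathcal E$ has at least $N_n/2$ disjoint peaks. Lemma B.2 gives part 1 for ${\rm PU}(n)$.

**The orthogonal case.** Let $J\in\mathfrak{so}(2n)$ be the standard complex structure. The function $w'(g)=\|{\rm Ad}_gJ-J\|^2$ is a constant plus a first eigenfunction, and its zero set is ${\rm U}(n)/\{\pm I\}$.

Pull $f$ back to this subgroup, where it still has at least $N_n/2$ disjoint peaks. The subspace $\mathfrak{su}(n)\subset\mathfrak{so}(2n)$ is invariant under ${\rm U}(n)$, so the pullback is the restriction of a first eigenfunction of ${\rm SO}(2n)/\{\pm I\}$. Apply Lemma B.1 with $w'$, and then Lemma B.2.

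**Upper bound.** The map ${\rm Ad}$ embeds $G$, so by Sard's theorem an open dense set of functions in $\mathcal E$ are Morse. Each lifts to a quadratic polynomial on ${\rm U}(n)$ or ${\rm SO}(2n)$.

Its left-invariant derivatives are quadratic, as are the unitarity or orthogonality equations. These equations involve at most $4n^2$ real variables. Distinct critical points in $G$ lift to distinct components of their solution set. A4 and Lemma B.2 give part 2. ∎

### B.4 Proof of Theorem 4.3

Write points of $G$ as $(x,v)\in K\times\mathbb R^d$. Since $K$ acts orthogonally, $\Delta=\Delta_K+\Delta_{\mathbb R^d}$, where
$$\Delta_K=\Delta_{\rm h}+c\sum_jZ_j^2,\qquad\Delta_{\rm h}=\sum_{\alpha>0}\frac{X_\alpha^2+Y_\alpha^2}{\langle\rho,\alpha\rangle}.$$
If $K=T$ or $d=0$, omit the corresponding block below.

**Step 1: the spectrum.** Both operators commute with right translation by $T$. For each weight $\chi=\sum_jn_j\chi_j$, they preserve
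$$\mathcal H_\chi=\{f\in L^2(K):f(x\exp H)=e^{i\chi(H)}f(x)\text{ for }H\in\mathfrak t\}.$$
These spaces decompose $L^2(K)$, and $-\Delta_K\ge c\sum_jn_j^2$ on $\mathcal H_\chi$.

On $\mathcal H_0$, the operator $\Delta_K$ is the Laplacian of A2. The commutation relations give
$$({\rm ad}X_\alpha)^2\rho=({\rm ad}Y_\alpha)^2\rho=-\langle\rho,\alpha\rangle\alpha .$$
Hence $\Delta_Kf_A=-4f_A$, and the first positive eigenvalue on $\mathcal H_0$ is $4$.

Let $\lambda_j$ be the least eigenvalue on $\mathcal H_{\chi_j}$, with eigenspace $\mathcal E_j$. Take an irreducible representation with extremal weight $\chi_j$. For each root, one of the two ladder operators kills the extremal vector, so $-(X_\alpha^2+Y_\alpha^2)$ acts on it by $|\langle\chi_j,\alpha\rangle|$. Its matrix coefficients lie in $\mathcal H_{\chi_j}$. Thus (1) gives
$$4<c\le\lambda_j<2c.\tag{2}$$

**Step 2: generic targets.** Let $\bar p$ be the $K$-marginal of $p$, and let $\bar v$ be the mean of $v$ under $p$. Let $f_A$ be the projection of $\bar p$ onto the first eigenspace in $\mathcal H_0$, and $b_j$ its projection onto $\mathcal E_j$.

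Suppose $A$ is regular. After a left translation, it lies in the open positive Weyl chamber. A coset $xT$ is critical for $f_A$ exactly when ${\rm Ad}_x\rho$ commutes with $A$, that is, when ${\rm Ad}_x\rho=\tau\rho$ for some $\tau\in W$. On the tangent plane generated by $\mathfrak m_\alpha$, the Hessian there is $-\alpha(A)\,\alpha(\tau\rho)$ times the identity, and distinct planes do not interact. So $f_A$ is Morse on $K/T$, with $|W|$ critical points and one local maximum.

Call $p$ *generic* if $A$ is regular and no $b_j$ vanishes on a critical coset of $f_A$. This condition on $(A,b_1,\dots,b_r)$ is open. It is also dense: $\mathcal E_j$ is nonzero and left-invariant, so evaluation at any point is a nonzero functional on it. As in Lemma B.2, mixing $p$ with a small multiple of a suitable density perturbs these data in any direction. Generic targets are therefore open and dense.

**Step 3: the rescaled gradient.** Put $u_t=(2\pi t)^{d/2}p_t$. Then
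$$u_t(\cdot,v)=e^{t\Delta_K/2}q_{t,v},\qquad q_{t,v}(x)=\int p(x,v')\,e^{-|v-v'|^2/2t}\,dv'.$$
If $\nabla_vu_t=0$, then $v$ is a weighted average of points $v'$ from the support. So all critical points lie in the interior of $K\times\mathbb B$ for a fixed closed ball $\mathbb B$.

In $L^1(K)$, uniformly on $\mathbb B$ and together with one $v$-derivative,
$$q_{t,v}\to\bar p,\qquad t\nabla_vq_{t,v}\to\int(v'-v)\,p(\cdot,v')\,dv'.$$
Define
$$\Psi_t=\Big(e^{2t}(X_\alpha u_t,Y_\alpha u_t)_\alpha,\ \ (e^{\lambda_jt/2}Z_ju_t)_j,\ \ t\nabla_vu_t\Big).$$
We claim that, in $C^1(K\times\mathbb B)$,
$$\Psi_t\to\Psi=\Big((X_\alpha f_A,Y_\alpha f_A)_\alpha,\ \ (-2\,{\rm Im}\,b_j)_j,\ \ \bar v-v\Big).$$
The heat operator at time one maps $L^1$ boundedly into every Sobolev space, so it suffices to compare eigenvalues.

- In the first block, differentiation kills the constants. By Step 1 and (2), every other component except $\{f_A\}$ has eigenvalue greater than $4$.
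- In the second block, $Z_j$ kills every $\mathcal H_\chi$ with $n_j=0$. The remaining spaces, apart from $\mathcal H_{\pm\chi_j}$, have eigenvalues at least $2c>\lambda_j$. The leading term is $Z_j(b_j+\bar b_j)=-2\,{\rm Im}\,b_j$.
- In the third block, only the mean over $K$ survives.

In each block the slower components are annihilated exactly, so the rescaling does not amplify the errors in the initial data. This proves the claim.

**Step 4: counting.** A zero of $\Psi$ has $v=\bar v$, lies on a critical coset of $f_A$, and has every $b_j$ real. Along a coset, $b_j$ is a nonzero constant times $e^{i\theta_j}$. So there are $2^r|W|$ zeros, one for each critical coset and each choice of signs of the $b_j$.

At each zero, the Jacobian of $\Psi$ is block triangular with invertible diagonal blocks
$${\rm Hess}\,f_A,\qquad{\rm diag}(-2b_j),\qquad-I.$$
For large $t$, the map $\Psi_t$ therefore has one nondegenerate zero near each zero of $\Psi$, and no others. These are the critical points of $p_t$, so $p_t$ is Morse.

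At a mode, $X^2u_t\le0$ for every $X\in\mathfrak k$. By the $C^1$ convergence, this fails for large $t$ unless ${\rm Hess}\,f_A$ is negative definite and every $b_j$ is positive. That leaves one candidate. It is a mode because $p_t$ attains its maximum. ∎

### B.5 Proof of Theorem 4.4

Let $g\mapsto\bar g$ be the map onto $S$ from A5, and put $\varphi_t=k_t/k_t(e)$.

**Step 1: uniform continuity.** Symmetry of the heat kernel and the semigroup law give
$$k_t(g)=\int k_{t/2}(y)\,k_{t/2}(g^{-1}y)\,d\mu(y).$$
So $\eta_t=k_{t/2}^2\,\mu/k_t(e)$ is a probability measure, and
$$\varphi_t(g)=\int\sqrt{d\eta_t\,d(g\eta_t)}.\tag{3}$$
In particular, $\varphi_t$ is a matrix coefficient of the regular representation. It is positive definite, is at most $1$, and vanishes at infinity.

For $X\in\mathfrak g$, the function $s\mapsto\varphi_t(\exp sX)$ is a real characteristic function. Hence $1-\varphi_t(\exp X)\le-\frac12X^2\varphi_t(e)$. The Hessian at $e$ is negative semidefinite, with trace $\Delta\varphi_t(e)=2\,\partial_t\log k_t(e)$.

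By the spectral theorem, $t\mapsto k_t(e)$ is a Laplace transform and thus log-convex. Therefore
$$1-\varphi_t(\exp X)\le C_0|X|^2\qquad(t\ge t_0),\tag{4}$$
where $C_0=-\partial_t\log k_t(e)|_{t=t_0}$.

**Step 2: uniform decay.** Fix $y_0\in\mathcal Y$. The orbit map $g\mapsto\bar gy_0$ is an equivariant submersion. It pushes $\eta_t$ to a measure $F_t^2\nu$, with $F_t\ge0$ and $\|F_t\|_2=1$. By Cauchy–Schwarz on the fibers, pushing forward can only increase the affinity (3). Thus
$$\varphi_t(g)\le\langle\sigma(\bar g)F_t,F_t\rangle.\tag{5}$$
Combining (4) and (5) gives
$$\|\sigma(\overline{\exp X})F_t-F_t\|_2^2\le2C_0|X|^2 .$$

The quotient map is open, so the family $\{F_t\}_{t\ge t_0}$ is equicontinuous under translation by $K_S$. By the Kolmogorov–Riesz criterion on $K_S$, it is relatively compact in $L^2(\nu)$.

Given $\delta>0$, there is therefore $R$ with $\|F_t-\min(F_t,R)\|_2\le\delta$ for all $t\ge t_0$. Then (5) gives $\varphi_t(g)\le R^2\,\Xi(\bar g)+2\delta$. By A5,
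$$\sup_{t\ge t_0}\varphi_t(g)\to0\qquad\text{as }\bar g\to\infty.\tag{6}$$

**Step 3: the targets.** Let $\varepsilon=e^{-B}/(8m)$. By (4), choose a symmetric relatively compact neighborhood $U$ of $e$ on which $\varphi_t\ge\frac12$ for all $t\ge t_0$. By (6), choose a relatively compact open set $\Omega\subset S$, containing the image of $U$, such that
$$\varphi_t(u^{-1}g)\le\varepsilon\qquad(u\in U,\ \bar g\notin\Omega,\ t\ge t_0).$$
Since $S$ is noncompact, there are $h_1,\dots,h_m\in G$ for which the sets $\bar h_i\Omega$ have disjoint closures. Let $O_i\subset G$ be their preimages.

Consider the targets that give each $h_iU$ mass greater than $(1-\varepsilon)/m$. They form a nonempty open set, and each has mass less than $\varepsilon$ outside $\bigcup_ih_iU$. For such a target and every $t\ge t_0$,
$$p_t(h_i)\ge\frac{k_t(e)}{4m},\qquad p_t(g)\le2\varepsilon\,k_t(e)=e^{-B}\,\frac{k_t(e)}{4m}\quad\text{for }g\notin\bigcup_iO_i .$$

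The density $p_t$ vanishes at infinity, so it attains a maximum on the closure of each $O_i$. By these two bounds, the maximum lies inside $O_i$ and is a mode. A path between two of these modes must leave $\bigcup_iO_i$. At such a point, $E_t$ exceeds both endpoint values by at least $B$. ∎
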